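# Telescoping Count Sketch: Tensor Products in Θ(c (log\* c)²) Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Count sketch compresses a tensor product into $c$ numbers by hashing the factors and convolving the results, which takes $O(c\log c)$ operations. The Higher-order Count Sketch (HCS) of Shi and Anandkumar avoids the convolution, but it is accurate only on well-spread data. We determine how much of this saving is possible on all inputs.

We construct a sketch whose variance never exceeds that of count sketch and which forms a tensor product in $O(c(\log^*c)^2)$ operations after hashing. We prove a matching $\Omega(c(\log^*c)^2)$ lower bound for sketches with stable, well-conditioned linear encoders and arbitrary recovery algorithms. Our estimator uses negative weights, and in the same model these are necessary: sketches that preserve the Euclidean inner product need $\Omega(c\log c)$ operations. For matrix products with inner dimension $r\ge(\log^*c)^{12}$, we obtain the $O(nr+cr)$ sketching time of HCS with no assumption on the data.

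## 1 Introduction

Polynomial kernel approximation, bilinear pooling and compressed matrix multiplication all sketch a tensor product without forming it. The standard method is the count sketch (CS) [CCF02] combined with Pagh's convolution identity [Pag13], a combination also called TensorSketch [PP13]. With $c$ buckets it recovers each entry of a tensor $\mathcal T$ with variance at most $\|\mathcal T\|^2/c$. Hashing the factors takes linear time, but each product also requires Fourier transforms of length $c$.

Shi and Anandkumar [SA19] keep the modes separate. Their HCS of $u\otimes v$ is the outer product of two count sketches of length $\sqrt c$, so no transform is needed. For a matrix product this lowers the time from $O(nr+cr\log c)$ to $O(nr+cr)$. However, if one row of the product carries most of its norm, the variance is about $\|\mathcal T\|^2/\sqrt c$, and HCS needs $c^2$ cells to match CS. The remedy suggested in [SA19] is to sort and rearrange the entries, which is not available for a product that is never formed.

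**Main contributions:** We introduce the Telescoping Count Sketch (TCS), a signed combination of partial convolutions and HCS tables of different shapes. For tensors of any fixed order and every pair of inputs, its variance is at most that of TensorSketch (Theorem 3.1). It sketches a tensor product in $O(c(\log^*c)^2)$ operations after hashing. For matrix products and Tucker-form tensors of moderate rank, it attains the running times stated for HCS in [SA19], now on all inputs (Section 4).

We then prove that the factor $(\log^*c)^2$ is optimal in a model that contains CS, HCS and TCS (Section 5). In fact we obtain the whole trade-off. Suppose that each hashed factor may be transformed with $O(bc)$ operations before pairs of outputs are multiplied. Table 1 gives the optimal number of multiplications, which is also the sketch size. Here $L(c,b)$ is the number of logarithms needed to reduce $c$ to at most $b$.

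**Table 1.** Tight bounds for stable product sketches, for $1\le b\le\log c$.

| Recovery | Multiplications | Best total cost |
|---|---|---|
| Euclidean inner product | $c^2/2^{\Theta(b)}$ | $\Theta(c\log c)$ |
| Arbitrary | $\Theta(c\,L(c,b)^2)$ | $\Theta(c(\log^*c)^2)$ |

Worst-case HCS and TensorSketch are the two ends of the first row. Signed weights give the second row.

**Related work:** The variance of TensorSketch is analyzed in [PP13, ANW14]. We use its Walsh–Hadamard form [AK26]. Later constructions improve the dependence on the order or the concentration [A+20, JKW21, SKPK26], but their fast versions still apply a complete transform to each factor or to its sketch. Modewise embeddings are studied in [INRZ21]. The best previous bound that we know for our problem comes from inserting a recent Fourier algorithm [OAI26] into TensorSketch. This gives $O(c(\log c)^{1-10^{-13}})$ operations in exact arithmetic, with no stability guarantee.

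Adding and subtracting tensor products of different resolutions is the idea of sparse grids [Smo63, GSZ92] and multi-index Monte Carlo [HNT16]. Those methods use a logarithmic number of resolutions per mode. We bridge exponentially separated resolutions with partial convolutions, which leaves only $\log^*c$ of them. Our encoder is a pruned Walsh transform, of the kind used in [CW92, AL09].

The lower bounds start from Ailon's entropy method for well-conditioned Fourier circuits [Ail16]. We prove the form we need using the quasi-linear map of Kalton and Peck [KP79]. The layered potential that produces the square in $(\log^*c)^2$ is modeled on Dirichlet's principle for electrical networks.

## 2 Preliminaries

We write $[a]=\{0,\dots,a-1\}$, and $\log$ has base 2. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The uniform distribution on a set $X$ is $\mathsf U_X$. Arithmetic operations, index operations and hash evaluations have unit cost. The order $l\ge2$ is fixed.

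For an integer $b\ge1$, define
$$b_0=b,\qquad b_{j+1}=2^{b_j},\qquad L(c,b)=\min\{j\ge1:b_j\ge c\}.$$
Then $b_j\ge2^jb$ and $L(c,1)=\log^*c$.

When $m$ is a power of two, we view $[m]$ as a vector space over $\mathbb F_2$. The orthogonal Walsh matrix is $W_m(\alpha,x)=m^{-1/2}(-1)^{\alpha\cdot x}$. It can be applied with $\frac m2\log m$ butterflies, each an orthogonal map on two coordinates.

**Count Sketch.** For each mode $p$, choose a 2-wise independent hash $h_p:[n]\to[m]$ and a 4-wise independent sign $s_p:[n]\to\{\pm1\}$, all independently. The count sketch matrix $H_p$ sends $e_i$ to $s_p(i)e_{h_p(i)}$. Then
$$\mathrm{HCS}(\mathcal T)=(H_1\otimes\cdots\otimes H_l)\mathcal T .$$
TensorSketch instead adds $\mathcal T_x\prod_ps_p(x_p)$ to the bucket $h_1(x_1)\oplus\cdots\oplus h_l(x_l)$.

Both estimators can be described by weights on Walsh frequencies. Let $\omega_{p,\alpha}(i)=s_p(i)(-1)^{\alpha\cdot h_p(i)}$. For $\alpha\in[m]^l$, put $\omega_\alpha=\bigotimes_p\omega_{p,\alpha_p}$. Given real weights $\lambda$ on $[m]^l$ that sum to 1, define
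$$K_\lambda(\mathcal X,\mathcal Y)=\sum_{\alpha}\lambda(\alpha)\langle\mathcal X,\omega_\alpha\rangle\langle\mathcal Y,\omega_\alpha\rangle .$$
For a set $S$ of modes, let $\lambda_S$ be the marginal obtained by summing over the other modes.

**Lemma 2.1.** *The estimator $K_\lambda(\mathcal X,\mathcal Y)$ has mean $\langle\mathcal X,\mathcal Y\rangle$ and variance*
$$\sum_{S\ne\emptyset}\|\lambda_S\|^2\sigma_S^2,$$
*where $\sigma_S^2$ depends only on $S,\mathcal X,\mathcal Y$. Moreover $\sum_{S\ne\emptyset}\sigma_S^2\le(3^l-1)\|\mathcal X\|^2\|\mathcal Y\|^2$. If $\mathcal Y$ is a standard basis tensor, this sum is at most $\|\mathcal X\|^2$.*

The proof is in Appendix B.1. TensorSketch corresponds to uniform weights on the diagonal, for which $\|\lambda_S\|^2=1/m$. HCS corresponds to uniform weights on $[m]^l$, for which $\|\lambda_S\|^2=m^{-|S|}$.

## 3 Telescoping count sketch

We want weights whose marginals are as small as those of the diagonal. We also want them to be constant on large boxes, because by orthogonality the part of the Walsh transform that acts inside such a box can be skipped.

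**Parameters.** Let $c$ be a power of two and $b\ge1$ an integer. Let $m$ be the least power of two with $m\ge9l^2c$, and $R$ the least power of two with $R\ge\log m$. Put
$$R_0=1,\qquad R_j=\min(b_j^2,R)\quad(j\ge1),\qquad a_j=m/R_j .$$
Let $k$ be the first index with $R_k=R$. Then $m=a_0>\dots>a_k$ are powers of two, $k\le\log R$, and $a_k\ge m/(2\log m)$. We assume that $c$ exceeds a constant depending on $l$, so that
$$c^2\ge R,\qquad a_k\ge l,\qquad a_k^2\ge2km. \tag{1}$$
In particular $k\le L(c,b)$ and $R\le a_k$.

Let $\bar k$ be the power of two in $[k,2k)$. For each level $0\le j<k$, set
$$N_j=m\min(2^j,\bar k),\qquad d_j=a_j/a_{j+1},\qquad z_j=N_j/a_j .$$
For $\gamma\in[d_j]$, define the intervals
$$I_{j,\gamma}=\gamma a_{j+1}+[a_{j+1}],\qquad J_{j,\gamma}=\gamma z_j+[z_j].$$

**Encoder.** The orthogonal map $\Phi$ on $\mathbb R^m$ works in place. For $j=0,\dots,k-1$, it applies $W_{d_j}\otimes\mathrm{Id}_{a_{j+1}}$ to the first $a_j$ coordinates. It then applies $W_{a_k}$ to the first $a_k$ coordinates.

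**Weights.** Identify $[a_k]$ with a field whose addition is XOR, and choose distinct field elements $\zeta_1,\dots,\zeta_l$. The *core* is
$$V=\{(x+\zeta_1y,\dots,x+\zeta_ly):x\in[a_k],\ y\in[R]\}.$$
The *correction* is the $m\times m$ matrix
$$\mu=\sum_{j=0}^{k-1}\frac1{N_j}\sum_{\gamma=1}^{d_j-1}\big(\mathbf 1_{I_{j,\gamma}}-\mathbf 1_{I_{j,0}}\big)\otimes\mathbf 1_{J_{j,\gamma}} . \tag{2}$$
Let $\mu^{(p)}$ put weight $\mu(\alpha,\beta)$ on the $l$-tuple with $\alpha$ in position $p$ and $\beta$ in every other position, and zero weight elsewhere. Define
$$\lambda=\mathsf U_V+\sum_{p=1}^l\mu^{(p)},\qquad E=V\cup\bigcup_p\operatorname{supp}\mu^{(p)} .$$

**Telescoping count sketch (TCS).** The sketch and its bilinear form are
$$\mathrm{TCS}(\mathcal T)=\big((\Phi H_1\otimes\cdots\otimes\Phi H_l)\mathcal T\big)\big|_E,\qquad \langle y,y'\rangle_\lambda=m^l\sum_{\alpha\in E}\lambda(\alpha)y_\alpha y'_\alpha .$$
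We recover the entry at $x\in[n]^l$ by $\hat{\mathcal T}_x=\langle\mathrm{TCS}(\mathcal T),\mathrm{TCS}(e_x)\rangle_\lambda$.

**Theorem 3.1 (TCS recovery analysis).** *The encoder $\Phi$ uses $O(bc)$ butterflies, and $|E|=O(cL(c,b)^2)$. For all tensors $\mathcal X,\mathcal Y$, the estimator $\langle\mathrm{TCS}(\mathcal X),\mathrm{TCS}(\mathcal Y)\rangle_\lambda$ is unbiased for $\langle\mathcal X,\mathcal Y\rangle$. Its variance is at most that of TensorSketch with $c$ buckets on the same inputs, and hence at most $(3^l-1)\|\mathcal X\|^2\|\mathcal Y\|^2/c$. For entries,*
$$\mathbf E\,\hat{\mathcal T}_x=\mathcal T_x,\qquad\mathbf{Var}(\hat{\mathcal T}_x)\le\|\mathcal T\|^2/c .$$

**Lemma 3.2.** *Write $L=L(c,b)$. After processing a finished sketch once in time $O(cL^2\log c)$, we can compute each $\hat{\mathcal T}_x$ in time $O(L)$.*

Both proofs are in Appendix B.2.

**Remarks.** In linear time we can compute the first $a_k\approx m/\log m$ Walsh coefficients. The core uses only these, so its one-mode marginals are too concentrated. Level $j$ of the correction adds $\mathsf U_{[a_j]}-\mathsf U_{[a_{j+1}]}$ to one marginal and leaves the other unchanged. The sum telescopes to the uniform distribution on $[m]$.

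A level that works on a $1/R_j$ fraction of the coordinates can afford transforms whose length is exponential in $\sqrt{R_j}$. This is why $O(\log^*c)$ levels suffice. Every level adds noise, so the levels need up to about $kc$ cells each. This gives the second factor of $\log^*c$.

## 4 Telescoping count sketch for tensor operations

In this section $b=1$ and $L=\log^*c$. We write $\operatorname{nnz}$ for the number of nonzero entries. Table 2 summarizes the results.

**Table 2.** Time to compute the sketch, up to constant factors, at recovery variance $O(\|\mathcal T\|^2/c)$. The CS and HCS outputs have size $O(c)$, and the TCS output has size $O(cL^2)$.

| Operation | CS, all inputs | HCS, well-spread output | TCS, all inputs |
|---|---|---|---|
| $u\otimes v$ | $n+c\log c$ | $n+c$ | $n+cL^2$ |
| $AB$ | $nr+cr\log c$ | $nr+cr$ | $nr+cr+cL^2r^{5/6}$ |
| Tucker form | $nr+cr^3+cr\log c$ | $nr+cr^3$ | $nr+cr^3+cL^2r$ |

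### 4.1 Tensor product

**Lemma 4.1.** *The sketch $\mathrm{TCS}(u_1\otimes\cdots\otimes u_l)$ can be computed in time $O(\sum_p\operatorname{nnz}(u_p)+cL^2)$.*

This follows from Theorem 3.1, since the entry at $\alpha\in E$ is $\prod_p(\Phi H_pu_p)_{\alpha_p}$. Products of matrices or tensors are covered by flattening each factor.

**Baseline CS operation.** TensorSketch transforms each hashed factor completely. With the FFT this costs $\Theta(c\log c)$, even if the result is left in the frequency domain.

### 4.2 Tensor contraction

After grouping indices, a contraction of two tensors is a matrix product. When many outer products are summed, the factor $L^2$ can be amortized away.

**Theorem 4.2.** *For $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{r\times n}$, the sketch $\mathrm{TCS}(AB)$ can be computed in time*
$$O\big(\operatorname{nnz}(A)+\operatorname{nnz}(B)+cr+cL^2r^{5/6}\big).$$
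*For $r\ge L^{12}$ this is $O(\operatorname{nnz}(A)+\operatorname{nnz}(B)+cr)$.*

The proof, in Appendix B.3, applies Strassen's algorithm to the rectangles in (2). The recovery variance is at most $\|AB\|^2/c$ for all $A$ and $B$.

### 4.3 Tucker-form tensor

**Lemma 4.3.** *Let $\mathcal T=(U_1\otimes U_2\otimes U_3)\mathcal G$, with $\mathcal G\in\mathbb R^{r\times r\times r}$ and $U_p\in\mathbb R^{n\times r}$. Then $\mathrm{TCS}(\mathcal T)$ can be computed in time $O(nr+cr^3+cL^2r)$. For $r\ge L$ this is $O(nr+cr^3)$.*

See Appendix B.3.

## 5 Lower bounds

We now consider sketches of $n\times n$ matrices. The model allows free hashing, a linear circuit on each factor, multiplication of chosen pairs of outputs, and free recovery. We restrict the circuits. An unrestricted superlinear bound would imply a superlinear lower bound for the Walsh transform, which is a long-standing open problem.

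**Definition 5.1 (Stable product sketch).** Fix $\kappa\ge1$. A matrix $A=CH$ with $n$ columns is a *$\kappa$-stable encoder with $G$ gates* if the following hold.

1. $\|H\|_{\rm op}\le1$, and each column of $H$ has at most $\kappa$ nonzero entries.
2. $\|C\|_{\rm op}\le1$, and $C$ is computed by a straight-line program with at most $G$ gates $g=\xi g'+\xi'g''$, where $\xi,\xi'$ are real constants. Identify each value with its coefficient vector in the inputs of the program. Let $q_g$ be the change in the output vector caused by adding 1 to the result of $g$. Every gate satisfies
$$(\|\xi g'\|+\|\xi'g''\|)\,\|q_g\|\le\kappa .$$
3. $AA^{\mathsf T}\succeq\kappa^{-1}\mathrm{Id}$.

A *$\kappa$-stable product sketch with $G$ gates and $M$ products* is a random triple $(A,A',E)$, with any joint distribution. Here $A,A'$ are such encoders and $E$ is a set of at most $M$ pairs of output indices. The sketch is $\mathrm{Sk}(T)=(ATA'^{\mathsf T})|_E$.

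Condition 2 says that a rounding error at one gate is amplified by a bounded factor. It allows scratch memory, fan-out and arbitrary constants. Condition 3 excludes nearly redundant outputs. A rescaled count sketch with equal bucket sizes, followed by in-place butterflies or rotations, is 2-stable. Thus HCS, TensorSketch and TCS with balanced hashing all belong to the model. Constants in this section depend only on $\kappa$.

### 5.1 Arbitrary recovery

**Theorem 5.2.** *Let $n\ge c\ge400$, and let $b\ge1$ be an integer. Consider a $\kappa$-stable product sketch with $G\le bc$ gates and $M$ products. Suppose that some procedure, given $(A,A',E)$, $\mathrm{Sk}(T)$ and $(i,j)$, returns $\hat T_{ij}$ such that*
$$\Pr\big[\,|\hat T_{ij}-T_{ij}|\le\|T\|/\sqrt c\,\big]\ge2/3$$
*for every $T$ and $(i,j)$. Then $M=\Omega(cL(c,b)^2)$. Consequently, for any number of gates, $G+M=\Omega(c(\log^*c)^2)$.*

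The proof is in Appendices B.4 and B.5.

**Remarks.** TCS matches this bound for every $b$. Use accuracy parameter $16c$, take $n\ge2m$ a power of two, and let $h_1,h_2$ be random affine maps over $\mathbb F_2$. Each is surjective with probability at least $1/2$. Conditioning on surjectivity makes the encoders 2-stable and multiplies mean squared errors by at most 4. Chebyshev's inequality then gives the required guarantee, with $O(bc)$ gates and $O(cL(c,b)^2)$ products.

Theorem 4.2 does not conflict with the bound, because its multiplications mix different outer products.

### 5.2 Euclidean recovery

**Theorem 5.3.** *Let $n\ge c\ge4$, and let $b\ge1$ be an integer. Consider a $\kappa$-stable product sketch with $G\le bc$ gates and $M$ products. Suppose that there is a real matrix $\Theta$, which may depend on $(A,A',E)$, such that for all $X,Y$,*
$$\mathbf E\big(\langle\Theta\,\mathrm{Sk}(X),\Theta\,\mathrm{Sk}(Y)\rangle-\langle X,Y\rangle\big)^2\le\|X\|^2\|Y\|^2/c .$$
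*Then $M\ge c^2/2^{O(b)}$. Consequently $G+M=\Omega(c\log c)$, even when applying $\Theta$ is free.*

The proof is in Appendix B.6.

**Remarks.** This trade-off is tight up to the constant in the exponent. Take $m=\Theta(c)$ and $2^b\le m$, and use the encoder $W_{2^b}\otimes\mathrm{Id}_{m/2^b}$. Put uniform weights on the $2^b$ diagonal blocks of side $m/2^b$. The omitted part of the Walsh transform acts inside these blocks, so Lemma 2.1 applies. Every nonempty marginal has squared norm at most $1/m$, and there are $m^2/2^b$ products.

## 6 Conclusion and future work

The speed of HCS and the worst-case accuracy of count sketch can be combined at the cost of a factor $(\log^*c)^2$. This factor is necessary for one product in the stable model, and it disappears from the running time for sums of many products. The results are asymptotic, and we do not claim a speedup at practical sketch sizes. It remains open whether redundant or ill-conditioned encoders can sketch one product in $O(c)$ operations. We have also not optimized the dependence on the order $l$.

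## Appendix A Algorithms

```
procedure ENCODE(u, p)
    x ← H_p u                              ▷ count sketch of length m
    for j = 0, ..., k−1
        view x[0 : a_j] as a d_j × a_{j+1} array, stored by rows
        apply W_{d_j} to each column
    apply W_{a_k} to x[0 : a_k]
    return x

procedure TCS-PRODUCT(u_1, ..., u_l)
    for p = 1, ..., l:   x_p ← ENCODE(u_p, p)
    for α in E:          y[α] ← x_1[α_1] ··· x_l[α_l]
    return y

procedure INNER-PRODUCT(y, y')
    return m^l · Σ_{α in E} λ(α) y[α] y'[α]
```

## Appendix B Proofs

### B.1 Analysis of weighted Walsh estimators

**Proof of Lemma 2.1.** Write $\omega_{p,\alpha}\omega_{p,\alpha}^{\mathsf T}=\mathrm{Id}+D_{p,\alpha}$. The matrix $D_{p,\alpha}$ has zero diagonal and mean zero. For $i\ne i'$ and $j\ne j'$,
$$\mathbf E\big[D_{p,\alpha}(i,i')D_{p,\alpha'}(j,j')\big]=\mathbf 1[\{i,i'\}=\{j,j'\}]\,\mathbf 1[\alpha=\alpha']. \tag{3}$$
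The first factor comes from the signs. The second holds because $h_p(i)\oplus h_p(i')$ is uniform.

Expanding the tensor product gives
$$K_\lambda=\langle\mathcal X,\mathcal Y\rangle+\sum_{S\ne\emptyset}\sum_{\alpha\in[m]^S}\lambda_S(\alpha)Z_{S,\alpha},\qquad Z_{S,\alpha}=\sum_{x,y\in[n]^S}\Gamma^S_{xy}\prod_{p\in S}D_{p,\alpha_p}(x_p,y_p).$$
Here $\Gamma^S$ is the contraction of $\mathcal X$ and $\mathcal Y$ over the modes outside $S$. By (3) and independence of the modes, the $Z_{S,\alpha}$ are centered and pairwise uncorrelated, and $\sigma_S^2=\mathbf EZ_{S,\alpha}^2$ depends on neither $\alpha$ nor $m$. This proves the formulas for the mean and variance.

By (3), the covariance matrix of the entries of $D_{p,\alpha}$ has operator norm at most 2. Hence
$$\sigma_S^2\le2^{|S|}\|\Gamma^S\|^2\le2^{|S|}\|\mathcal X\|^2\|\mathcal Y\|^2,$$
and $\sum_{S\ne\emptyset}2^{|S|}=3^l-1$. If $\mathcal Y=e_y$, then (3) shows that $\sigma_S^2$ is the sum of $\mathcal X_x^2$ over those $x$ that differ from $y$ exactly in the modes of $S$. These sets are disjoint. ∎

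### B.2 Analysis of TCS approximation error

**Proof of Theorem 3.1.**

*Cost of the encoder.* Level $j$ uses $\frac12a_j\log d_j$ butterflies, and $\log d_j\le\log R_{j+1}\le2b_j$. Level 0 therefore uses at most $mb$. For $1\le j<k$ we have $a_j=m/b_j^2$, so level $j$ uses at most $m/b_j\le m2^{-j}$. The final transform uses at most $m/2$. The total is at most $m(b+2)$.

*Size of the correction.* For fixed $j$, the intervals $J_{j,\gamma}$ with $\gamma\ge1$ partition the integers in $[N_j/a_j,\,N_j/a_{j+1})$. These ranges are disjoint for different $j$, because $N_j$ is nondecreasing. They lie in $[a_k]$, because $N_j\le2km\le a_k^2$ by (1).

Level $j$ has at most $2d_ja_{j+1}z_j=2N_j$ nonzero entries, each equal to $\pm1/N_j$. Thus
$$|\operatorname{supp}\mu|\le4k^2m,\qquad\|\mu\|^2\le\sum_j\frac2{N_j}\le\frac2m\Big(2+\frac k{\bar k}\Big)\le\frac6m .$$
Since $|V|\le m$ and $k\le L(c,b)$, the bound on $|E|$ follows.

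*Marginals.* Each column of $\mu$ sums to zero. The vector of row sums of level $j$ is
$$\frac{z_j}{N_j}\big(\mathbf 1_{[a_j]}-d_j\mathbf 1_{[a_{j+1}]}\big)=\mathsf U_{[a_j]}-\mathsf U_{[a_{j+1}]}.$$
So the row sums of $\mu$ are $\mathsf U_{[m]}-\mathsf U_{[a_k]}$. It follows that:

- $\mu^{(p)}_S=0$ if $p\notin S$;
- $\mu^{(p)}_{\{p\}}=\mathsf U_{[m]}-\mathsf U_{[a_k]}$;
- $\|\mu^{(p)}_S\|=\|\mu\|$ if $p\in S$ and $|S|\ge2$.

Each coordinate of a uniform point of $V$ is uniform on $[a_k]$. Any two coordinates determine $(x,y)$, so $\|(\mathsf U_V)_S\|^2=1/m$ for $|S|\ge2$. Therefore $\lambda$ sums to 1, $\lambda_{\{p\}}=\mathsf U_{[m]}$, and for every nonempty $S$,
$$\|\lambda_S\|\le\frac{1+l\sqrt6}{\sqrt m}\le\frac{3l}{\sqrt m}\le\frac1{\sqrt c}. \tag{4}$$

*The omitted transforms.* Partition $[m]$ into *cells*: the singletons in $[a_k]$, and the intervals $I_{j,\gamma}$ with $\gamma\ge1$. Let $\Psi$ act as the identity on $[a_k]$ and as $W_{a_{j+1}}$ on each cell $I_{j,\gamma}$. Repeated use of
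$$W_{a_j}=(\mathrm{Id}_{d_j}\otimes W_{a_{j+1}})(W_{d_j}\otimes\mathrm{Id}_{a_{j+1}})$$
gives $W_m=\Psi\Phi$.

Every $I_{j,0}$ is a union of cells. Every $J_{j,\gamma}$ consists of singleton cells, and $V\subseteq[a_k]^l$. Hence $\lambda$ and $\mathbf 1_E$ are constant on each product of $l$ cells. The map $\Psi^{\otimes l}$ acts orthogonally within each such product. Replacing $\Phi$ by $W_m$ therefore does not change the estimator.

Row $\alpha$ of $\sqrt m\,W_mH_p$ is $\omega_{p,\alpha}$, so
$$\langle\mathrm{TCS}(\mathcal X),\mathrm{TCS}(\mathcal Y)\rangle_\lambda=K_\lambda(\mathcal X,\mathcal Y).$$
By Lemma 2.1 and (4), this is unbiased with variance at most $c^{-1}\sum_{S\ne\emptyset}\sigma_S^2$. The latter is exactly the variance of TensorSketch with $c$ buckets, and Lemma 2.1 gives both stated bounds on it. ∎

**Proof of Lemma 3.2.** Apply $\Psi^{\otimes l}$ to the sketch, one product of cells at a time, in time $O(|E|\log m)$. Extend the result $\tilde y$ by zero outside $E$. With $h(x)=(h_p(x_p))_p$,
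$$\hat{\mathcal T}_x=m^{l/2}\prod_ps_p(x_p)\sum_\alpha\lambda(\alpha)\tilde y_\alpha(-1)^{\alpha\cdot h(x)} .$$

Level $j$ of $\mu$ is the uniform distribution on $\bigcup_{\gamma\in[d_j]}I_{j,\gamma}\times J_{j,\gamma}$ minus the uniform distribution on $[a_{j+1}]\times[d_jz_j]$. Both sets are $\mathbb F_2$-subspaces of size $N_j$, and $V$ is also a subspace. So $\lambda$ is a signed sum of uniform distributions on $2kl+1$ subspaces, of total size $O(cL^2)$.

For a subspace with basis matrix $B$, the required sum is $\sum_z\tilde y_{Bz}(-1)^{z\cdot B^{\mathsf T}h(x)}$. One Walsh transform tabulates it for every value of $B^{\mathsf T}h(x)$. That address is an XOR of $l$ terms, each read from a precomputed table of size $m$. ∎

### B.3 TCS of matrix products and Tucker-form tensors

**Proof of Theorem 4.2.** Pad $r$ to a power of two. Compute $\tilde A=\Phi H_1A$ and $\tilde B=B(\Phi H_2)^{\mathsf T}$ in time $O(\operatorname{nnz}(A)+\operatorname{nnz}(B)+mr)$. We need the entries of $\tilde A\tilde B$ in $E$. Those in $V$ cost $O(mr)$.

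Level $j$ of the two corrections consists of rectangles of total area at most $4N_j$. Their sides $a_{j+1}$ and $z_j$ are powers of two, both at least $R_j$. Divide the corresponding matrix products into square products of side $s=\min(R_j,r)$. Strassen's algorithm [Str69] computes each in $O(s^{\log7})=O(s^{3-1/6})$ operations. Level $j$ thus costs $O(N_jr\,s^{-1/6})$.

Since $R_j=b_j^2$ for $j<k$, the total is at most a constant times
$$\sum_{j<k}N_jr\big(R_j^{-1/6}+r^{-1/6}\big)\le mr\sum_{j\ge0}2^jb_j^{-1/3}+2k^2mr^{5/6}.$$
The series converges because $b_j$ grows as a tower. ∎

**Proof of Lemma 4.3.** Compute $\tilde U_p=\Phi H_pU_p$ in time $O(nr+mr)$. Each of the $m$ core entries costs $O(r^3)$. For each $\beta\in[a_k]$, contract $\mathcal G$ with row $\beta$ of $\tilde U_2$ and row $\beta$ of $\tilde U_3$. This takes $O(a_kr^3)$ in total. Each entry in $\operatorname{supp}\mu^{(1)}$ is then an inner product of length $r$. The other two corrections are symmetric. ∎

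### B.4 Columns of a stable encoder

The next lemma says that a typical column of an encoder with few gates has most of its mass on few outputs.

**Lemma B.1.** *Let $A$ be a $\kappa$-stable encoder with $G\le bc$ gates. Put $w^i_\alpha=nA_{\alpha i}^2$ and $\tau=14\kappa^2b$. For each $i\in[n]$ and $K\ge2$ there is a set of outputs $P_i(K)$, nondecreasing in $K$, such that:*

- *(a) $|P_i(K)|\le\kappa^2\sqrt K$;*
- *(b) $w^i_\alpha\ge c/K$ for every $\alpha\in P_i(K)$;*
- *(c) $\frac1n\sum_i\sum_{\alpha\notin P_i(K)}w^i_\alpha\le\tau c/\log K$.*

**Proof.** The Kalton–Peck map is $\Lambda(x)_\nu=x_\nu\ln(\|x\|/|x_\nu|)$, with value zero where $x_\nu=0$. It satisfies $\Lambda(\xi x)=\xi\Lambda(x)$ and
$$\|\Lambda(x+y)-\Lambda(x)-\Lambda(y)\|\le2(\|x\|+\|y\|). \tag{5}$$

We include the short proof of (5). Let $\eta(s)=s\ln(1/|s|)$. If $s_1+s_2+s_3=0$, two of these numbers have the same sign, and the binary entropy bound gives $|\sum_t\eta(s_t)|\le(\ln2)\max_t|s_t|$. As $\eta$ is odd,
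$$|\eta(s+s')-\eta(s)-\eta(s')|\le(\ln2)(|s|+|s'|).$$
Now normalize $\|x\|+\|y\|=1$. We have $\Lambda(x)=\eta(x)+x\ln\|x\|$, with $\eta$ applied entrywise. The second term has norm at most $1/e$ whenever $\|x\|\le1$. So the left side of (5) is at most $\ln2+3/e<2$.

For a gate $g=\xi g'+\xi'g''$, put $\varepsilon_g=\Lambda(g)-\xi\Lambda(g')-\xi'\Lambda(g'')$. The map $\Lambda$ vanishes on the inputs, which are standard basis vectors. Thus the vectors $\Lambda(g)$ obey the recursion of the program, with zero inputs and with $\varepsilon_g$ added at gate $g$. If $C_\alpha$ denotes row $\alpha$ of $C$, the matrix with rows $\Lambda(C_\alpha)$ is therefore $\sum_gq_g\varepsilon_g^{\mathsf T}$. Taking its inner product with $C$, and using (5) and condition 2, we get
$$\sum_{\alpha,\nu}C_{\alpha\nu}^2\ln\frac{\|C_\alpha\|}{|C_{\alpha\nu}|}=\sum_gq_g^{\mathsf T}C\varepsilon_g\le2\kappa G. \tag{6}$$

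Call an entry of $C$ *heavy* if $C_{\alpha\nu}^2\ge\|C_\alpha\|^2/\sqrt K$. Let $C^\circ$ be $C$ with its heavy entries set to zero. All terms on the left of (6) are nonnegative, so
$$\|C^\circ\|^2\le8\kappa G/\ln K\le12\kappa bc/\log K .$$
Also $\|C_\alpha\|^2\ge\|A_\alpha\|^2\ge1/\kappa$, and the columns of $C$ have norm at most 1. Each column therefore has at most $\kappa\sqrt K$ heavy entries.

Let $P'_i$ be the set of $\alpha$ such that $C_{\alpha\nu}$ is heavy for some $\nu$ with $H_{\nu i}\ne0$. Then $|P_i'|\le\kappa^2\sqrt K$. Define $P_i(K)=\{\alpha\in P_i':w^i_\alpha\ge c/K\}$. This set is nondecreasing in $K$ and satisfies (a) and (b). For $\alpha\notin P_i'$ we have $A_{\alpha i}=(C^\circ H)_{\alpha i}$. The left side of (c) is thus at most
$$\|C^\circ H\|^2+\kappa^2\sqrt K\cdot\frac cK\le\frac{12\kappa bc}{\log K}+\frac{2\kappa^2c}{\log K}\le\frac{\tau c}{\log K}.\qquad∎$$

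### B.5 Lower bound for arbitrary recovery

**Proof of Theorem 5.2.** Choose $i,j\in[n]$ uniformly, independently of each other and of the sketch. Write $w_\alpha=w^i_\alpha$ and $D=\sum_{(\alpha,\beta)\in E}w_\alpha$. The rows of $A$ have norm at most 1, so $\mathbf ED\le M$. Let $\mathcal A$ be the event $D\le100M$, which has probability at least $0.99$.

*Step 1: a hard input.* Put $\theta=20/\sqrt c\le1$ and
$$T_\pm=\pm\theta\,e_ie_j^{\mathsf T}+N,\qquad N=\frac{ge_j^{\mathsf T}+e_ig'^{\mathsf T}}{\sqrt n}+\frac Zn ,$$
where $g,g'\in\mathbb R^n$ and $Z\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Choose the sign uniformly.

We have $\mathbf E\|N\|^2=3$ and $\mathbf EN_{ij}^2\le3/c$. Except with probability $6/64$, both $\|N\|\le8$ and $|N_{ij}|\le8/\sqrt c$. In that case a successful estimate lies within $17/\sqrt c<\theta$ of $\pm\theta$. So the sign can be guessed with probability at least $2/3-6/64=55/96$.

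Let $\Delta$ be the total variation distance between the laws of $\mathrm{Sk}(T_+)$ and $\mathrm{Sk}(T_-)$, given $(A,A',E,i,j)$. No guess succeeds with probability above $(1+\mathbf E\Delta)/2$. Hence $\mathbf E\Delta\ge7/48$, and
$$\mathbf E[\Delta\mathbf 1_{\mathcal A}]\ge1/8. \tag{7}$$

*Step 2: every potential has large energy.* Let $\phi_\alpha$ and $\psi_\beta$ be real numbers attached to the outputs of $A$ and $A'$. They may depend on $(A,A',E,i)$, but not on $j$. Define
$$\mathcal E=\sum_\alpha w_\alpha\phi_\alpha^2+\sum_\beta\psi_\beta^2+\sum_{(\alpha,\beta)\in E}w_\alpha(1-\phi_\alpha-\psi_\beta)^2 .$$
We claim that
$$\mathbf E[\mathcal E\mathbf 1_{\mathcal A}]\ge\delta c,\qquad\text{where }\delta=(160\kappa)^{-2}. \tag{8}$$

Let $x=Ae_i$ and $y=A'e_j$. By condition 3, both encoders have right inverses of operator norm at most $\sqrt\kappa$. Use them to define vectors $f,f'$ and a matrix $F$ with
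$$(Af)_\alpha=\phi_\alpha x_\alpha,\qquad(A'f')_\beta=\psi_\beta y_\beta,\qquad(AFA'^{\mathsf T})_{\alpha\beta}=\mathbf 1_E(\alpha,\beta)(1-\phi_\alpha-\psi_\beta)x_\alpha y_\beta .$$
Then $\mathrm{Sk}(e_ie_j^{\mathsf T})=\mathrm{Sk}(fe_j^{\mathsf T}+e_if'^{\mathsf T}+F)$. So $\mathrm{Sk}(T_\pm)$ is obtained from $\mathrm{Sk}(N)$ by shifting $(g,g',Z)$ by $\pm v$, where $v=\theta(\sqrt nf,\sqrt nf',nF)$.

Standard Gaussians with means $\pm v$ have total variation distance at most $\|v\|$. Since $\mathbf E_j[ny_\beta^2]\le1$ for each $\beta$, we obtain
$$\mathbf E_j\Delta^2\le\mathbf E_j\|v\|^2\le\theta^2\kappa^2\mathcal E .$$
The event $\mathcal A$ does not depend on $j$. Together with (7) and Cauchy–Schwarz, this proves (8).

Taking $\phi=\psi=0$ in (8) already gives $M\ge\delta c$.

*Step 3: a layered potential.* In this proof, let $k\ge1$ be a free integer. Set
$$u=100\tau k^3/\delta,\qquad K_0=1,\qquad K_{t+1}=2^{uK_t},$$
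and assume that $uK_k\le c$.

For $1\le t\le k$, let $P_t=P_i(K_t)$ be given by Lemma B.1. Let $Q_t$ be its neighborhood in the bipartite graph $E$. Both sequences of sets are nondecreasing. Put $\ell_t=\sum_{\alpha\notin P_t}w_\alpha$. Parts (b) and (c) of the lemma give
$$|Q_t|\le DK_t/c,\qquad\mathbf E\ell_t\le\frac{\tau c}{uK_{t-1}}. \tag{9}$$

Choose
$$\phi_\alpha=\frac1k\#\{t:\alpha\notin P_t\},\qquad\psi_\beta=\frac1k\#\{t:\beta\in Q_t\}.$$
For $(\alpha,\beta)\in E$, the condition $\alpha\in P_t$ implies $\beta\in Q_t$. Hence
$$\phi_\alpha+\psi_\beta-1=\frac1k\#\{t:\alpha\notin P_t,\ \beta\in Q_t\}\in[0,1].$$
If this exceeds $1/k$, then $\beta\in Q_t$ and $\alpha\notin P_{t+1}$ for some $t<k$. For fixed $t$, the sum of $w_\alpha$ over such pairs is at most $|Q_t|\ell_{t+1}$. Therefore
$$\mathcal E\le\ell_1+|Q_k|+\frac D{k^2}+\sum_{t=1}^{k-1}|Q_t|\ell_{t+1}.$$

On $\mathcal A$ we have $|Q_t|\le100MK_t/c$. By (8) and (9),
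$$\delta c\le\frac{\tau c}u+\frac{100MK_k}c+\frac M{k^2}+\frac{100k\tau M}u\le\frac{\delta c}2+\frac{3M}{k^2}.$$
The last step uses the definition of $u$ and $K_k/c\le1/u\le1/(100k^2)$. Thus $M\ge\delta ck^2/6$.

*Step 4: the number of layers.* Put $Y_t=uK_t$. Then $Y_0=u$ and $Y_{t+1}=u2^{Y_t}\le2^{2^{Y_t}}$. There is a constant $k_0(\kappa)\ge1$ such that $u\le2^kb\le b_k$ for all $k\ge k_0$. For such $k$, induction gives $Y_k\le b_{3k}$.

Take $k=\lfloor(L(c,b)-1)/3\rfloor$. If $k\ge k_0$, then $uK_k\le b_{3k}<c$, so Step 3 gives $M=\Omega(cL(c,b)^2)$. Otherwise $L(c,b)$ is bounded in terms of $\kappa$, and $M\ge\delta c$ suffices.

Finally, either $G>c(\log^*c)^2$, or the bound applies with $b=(\log^*c)^2$. In the second case $L(c,b)\ge\max(1,\log^*c-\log^*b)=\Omega(\log^*c)$. Both cases give $G+M=\Omega(c(\log^*c)^2)$. ∎

### B.6 Lower bound for Euclidean recovery

**Proof of Theorem 5.3.** The form $\langle X,Y\rangle_\Theta=\langle\Theta\,\mathrm{Sk}(X),\Theta\,\mathrm{Sk}(Y)\rangle$ is positive semidefinite. So are the $n\times n$ matrices
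$$\Gamma_{ii'}=\frac1n\sum_j\langle e_ie_j^{\mathsf T},e_{i'}e_j^{\mathsf T}\rangle_\Theta,\qquad\Gamma^{(i)}_{jj'}=\langle e_ie_j^{\mathsf T},e_ie_{j'}^{\mathsf T}\rangle_\Theta .$$
By the hypothesis and convexity, their diagonal entries have mean in $[1/2,3/2]$ and second moment at most 4. Their other entries have second moment at most $1/c$. Every row thus has expected squared norm at most $4+n/c\le5n/c$. For every orthonormal basis $(v_j)$ and all vectors $f,f'$,
$$f^{\mathsf T}\Gamma f'=\frac1n\sum_j\langle fv_j^{\mathsf T},f'v_j^{\mathsf T}\rangle_\Theta . \tag{10}$$

Choose $i$ uniformly and put $K=2^{80\kappa\tau}$. Let $P=P_i(K)$, and let $Q$ be its neighborhood in $E$. As in (9), $\mathbf E|Q|\le KM/c$. Let $A^+$ be a right inverse of $A$ with operator norm at most $\sqrt\kappa$. With $x=Ae_i$, define
$$f=\sum_{\alpha\in P}x_\alpha A^+e_\alpha,\qquad f'=\sum_{\alpha\notin P}x_\alpha A^+e_\alpha .$$
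Since $A(f+f')=Ae_i$, we have $\Gamma_{ii}=e_i^{\mathsf T}\Gamma f+e_i^{\mathsf T}\Gamma f'$.

Lemma B.1(c) gives $\mathbf E\|f'\|^2\le\kappa\tau c/(n\log K)=c/(80n)$. By Cauchy–Schwarz, $\mathbf E|e_i^{\mathsf T}\Gamma f'|\le1/4$. Consequently
$$\mathbf E[e_i^{\mathsf T}\Gamma f]\ge1/4. \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the span of the rows of $A'$ indexed by $Q$. If $\Pi v=0$, then $\mathrm{Sk}(fv^{\mathsf T})=0$. Use (10) with a basis adapted to $\Pi$ and apply Cauchy–Schwarz:
$$(e_i^{\mathsf T}\Gamma f)^2\le\frac{\operatorname{tr}(\Pi\Gamma^{(i)})}n\cdot f^{\mathsf T}\Gamma f . \tag{12}$$
The expectation of the first factor is at most
$$\frac1n\sqrt{\mathbf E|Q|\cdot\mathbf E\|\Gamma^{(i)}\|^2}\le\frac{\sqrt{5KM}}c .$$
The second factor satisfies
$$f^{\mathsf T}\Gamma f\le|P|\sum_\alpha x_\alpha^2\,\big((A^+)^{\mathsf T}\Gamma A^+\big)_{\alpha\alpha}.$$
Here $|P|\le\kappa^2\sqrt K$, $\mathbf E_ix_\alpha^2\le1/n$, and $\operatorname{tr}((A^+)^{\mathsf T}\Gamma A^+)\le\kappa\operatorname{tr}\Gamma$. Hence $\mathbf E[f^{\mathsf T}\Gamma f]\le2\kappa^3\sqrt K$.

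Combining (11) and (12) by Cauchy–Schwarz gives $1/16\le2\kappa^3K\sqrt{5M}/c$. Therefore
$$M\ge\frac{c^2}{5120\,\kappa^6K^2}=\frac{c^2}{2^{O(b)}} .$$
Taking $b=\max(1,\lceil G/c\rceil)$ shows that, for large $c$, either $G=\Omega(c\log c)$ or $M\ge c^{3/2}$. In both cases $G+M=\Omega(c\log c)$. ∎
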